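# Using a fixed pool of quadratic cuts to convexify all the sub-boxes of a box quadratic program

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic function on a box can be underestimated by combining McCormick envelopes with convex quadrics. One quadric reproduces the "Shor plus RLT" semidefinite bound at the root of a branching tree, but the right quadric changes from node to node. We ask how much is lost when a pool of $p$ quadrics is chosen once, knowing the objective, and then used on every sub-box. The loss is the largest underestimation error of the pool divided by that of the semidefinite relaxation.

For bipartite objectives with $n$ variables and integer coefficients, we build a pool of nearly linear size from the rows of the Hessian. It loses $O(k^{1/4})$ at every node with $k$ free variables, whereas McCormick envelopes can lose order $\sqrt k$. For pools at least this large, we determine three trade-offs up to logarithmic factors. The worst-case loss on bipartite instances is $(k/\log p)^{1/4}$ when $n\ge k^{3/2}$. On a bipartite instance with random signs, the best pool loses $(n/\log p)^{1/6}$ at its worst node. On general instances with zero diagonal, the worst-case loss is $n/\log p$. The hidden logarithms involve $n$, the coefficients and the smallest non-zero box width. We also give bipartite instances on which every polynomial-size pool loses $n^{1/5-o(1)}$.

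**Keywords:** Quadratic programming, piecewise-quadratic underestimator, cut pool, semidefinite relaxation

## 1 Introduction and literature review

We consider the box-constrained quadratic program

$$(QBP)\qquad \min\ \{f(x)\equiv\langle Q,xx^\top\rangle+c^\top x\ :\ x\in[0,1]^n\},$$

where $Q$ is symmetric and $n\ge2$. We call an instance *bipartite* if its variables split into a left and a right side with

$$Q=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.\tag{1}$$

A spatial branch-and-bound needs a convex relaxation of $f$ on each sub-box $[\ell,u]$ that it visits. We study how much of this convexification can be prepared in advance.

### 1.1 Main relaxations from the literature

#### 1.1.1 Linear and semidefinite relaxations

Let a symmetric matrix $Y$ stand for $xx^\top$. Linearizing the pairwise products of the constraints $x_i-\ell_i\ge0$ and $u_i-x_i\ge0$ gives the McCormick set $\mathcal M$ of the box [2]. Adding $Y\succeq xx^\top$ and minimizing $\langle Q,Y\rangle+c^\top x$ gives the Shor plus RLT relaxation $(SDP)$ [3]. When $Q$ has zero diagonal, the gap between the two McCormick envelopes is in the worst case $\Theta(\sqrt n)$ times the gap between the convex and concave envelopes. This was proved by Boland et al. [5], following [4].

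Approximations of the semidefinite cone that ignore the objective have known limitations [6, 7]. Cuts adapted to the instance can do much better on one given semidefinite program [8, 9]. Our setting lies between these two: the cuts may depend on $Q$, but they must serve all sub-boxes. Its closest analogue is the model of Braun, Fiorini and Pokutta [10], where one linear program solves the stable set problem on all induced subgraphs of a given graph.

#### 1.1.2 Convex quadratic relaxations

Each $S\succeq0$ defines a convex *quadric*

$$f_S(x,Y)=\langle S,xx^\top\rangle+c^\top x+\langle Q-S,Y\rangle,$$

which agrees with $f$ when $Y=xx^\top$. On a given box, a suitable $S$ attains the value of $(SDP)$ [11]. This property need not survive branching.

Lambert and Porumbel [1] therefore minimize $\max_{S\in\mathcal K}f_S$ over $\mathcal M$, and generate new quadrics at each node, starting from a common initial set. They leave the choice of this set to experiment, and they report little benefit from inheriting quadrics between nodes.

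### 1.2 Our contributions

We ask how good the common set can be on its own. A *pool* is a finite set $\mathcal K$ of positive semidefinite matrices that contains $0$. It may depend on the instance in any way, but not on the node. We measure a relaxation by its largest underestimation error, as in the $\alpha$BB method [12]. The *loss* of a pool at a node is its error divided by that of $(SDP)$.

For integer data and pools of size $p$ at least nearly linear in $n$, we prove the following orders. Logarithmic factors are omitted, and values below 1 should be read as 1.

| Instances | Nodes | Loss of the best pool | Theorems |
|---|---|---|---|
| Bipartite, worst case | at most $k\le n^{2/3}$ free variables | $(k/\log p)^{1/4}$ | 1, 2 |
| Bipartite, random signs | all | $(n/\log p)^{1/6}$ | 3 |
| Bipartite, worst case, $p$ polynomial | all | between $n^{1/5}$ and $n^{1/4}$ | 1, 4 |
| Zero diagonal, worst case | all | $n/\log p$ | 5 |

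The third line is the only one whose exponent we do not determine. To our knowledge, no polynomial-size pool was known to improve the McCormick exponent $1/2$ on all sub-boxes.

The improvement comes from the squares $(x_i+t(Qx)_i)^2$. Imitating a spectral bound by such local squares is related to the work of O'Donnell and Schramm [13]. For larger pools we add Maurey's sampling argument [14]. Our lower bounds plant a false solution on a random set of variables, an idea used in [15] against linear programs that ignore the objective. Here the pool knows $Q$, so the false solution needs a second-order correction.

Section 2 computes the error of a pool. Section 3 constructs our pools, and Section 4 constructs nodes that defeat any given pool. Section 5 derives the results on the worst node.

## 2 The error of a pool of quadrics

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|Z|$ for the entrywise absolute value. The subscripts in $x_I$, $A_{IJ}$ and $Q_T=Q_{TT}$ denote restrictions, padded with zeros when needed. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

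Fix an integer $h\ge1$. A *node* is a sub-box with centre $\bar x$ and half-widths $w_i\in\{0,2^{-1},\dots,2^{-h}\}$. Its set of *free* variables is $T=\{i:w_i>0\}$. On a node, a pool gives the underestimator

$$\varphi_{\mathcal K}(x)=\min_{Y:(x,Y)\in\mathcal M}\ \max_{S\in\mathcal K}f_S(x,Y).$$

Its error is $\varepsilon_{\mathcal K}=\max(f-\varphi_{\mathcal K})$ and its lower bound is $LB_{\mathcal K}=\min\varphi_{\mathcal K}$, both taken over the node. We define $\varepsilon_{SDP}$ and $LB_{SDP}$ in the same way from $(SDP)$. The loss is $\rho_{\mathcal K}=\varepsilon_{\mathcal K}/\varepsilon_{SDP}$, with $0/0=1$.

**Proposition 1.** *Both errors are attained at $\bar x$, and*

$$\varepsilon_{\mathcal K}(w)=\max_{|Z|\le ww^\top}\Big(-\langle Q,Z\rangle+\min_{S\in\mathcal K}\langle S,Z\rangle\Big),\tag{2}$$

$$\begin{aligned}\varepsilon_{SDP}(w)&=\max\{-\langle Q,Z\rangle:\ Z\succeq0,\ Z_{ii}\le w_i^2\ \ \forall i\}\\&=\min\Big\{\sum_{i\in T}\lambda_iw_i^2:\ \lambda\ge0,\ Q_T+\operatorname{Diag}(\lambda)\succeq0\Big\}.\end{aligned}\tag{3}$$

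*If $\rho_{\mathcal K}$ is finite, then $f(\bar x)-LB_{\mathcal K}\le(1+\rho_{\mathcal K})(f(\bar x)-LB_{SDP})$. If moreover $\nabla f(\bar x)=0$, then $f(\bar x)-LB_{\mathcal K}\ge\rho_{\mathcal K}(f(\bar x)-LB_{SDP})$.*

*Proof.* Put $Z=Y-xx^\top$, so that $f_S=f+\langle Q-S,Z\rangle$. The McCormick inequalities bound $Z_{ij}$ above by $(x_i-\ell_i)(u_j-x_j)$ and by $(u_i-x_i)(x_j-\ell_j)$. The product of these bounds is at most $w_i^2w_j^2$, so $Z_{ij}\le w_iw_j$. Similarly $Z_{ij}\ge-w_iw_j$. At $\bar x$, the inequalities are exactly $|Z|\le ww^\top$. This gives (2) and the first line of (3). The second line is the dual program, and both programs are strictly feasible on $T$.

The first comparison follows from $LB_{\mathcal K}\ge\min f-\varepsilon_{\mathcal K}\ge LB_{SDP}-\varepsilon_{\mathcal K}$ and $LB_{SDP}\le f(\bar x)-\varepsilon_{SDP}$.

If $\nabla f(\bar x)=0$, the objective of $(SDP)$ is $f(\bar x)+\langle Q,Z'\rangle$, where $Z'=Z+(x-\bar x)(x-\bar x)^\top$ is feasible in (3). Hence $LB_{SDP}=f(\bar x)-\varepsilon_{SDP}$, while $LB_{\mathcal K}\le f(\bar x)-\varepsilon_{\mathcal K}$. $\square$

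Thus $\rho_{\mathcal K}\ge1$, and our upper bounds on the loss control the node bounds for every $c$. Our lower bounds transfer to the node bounds for $c=-Q\mathbf 1$ and $\bar x=\frac12\mathbf1$. Both errors are monotone and homogeneous of degree two in $w$, so rounding arbitrary widths to powers of two costs at most a factor 4.

Given a set $\mathcal G$ of positive semidefinite matrices, call a symmetric $Z$ *admissible* if $|Z|\le ww^\top$ and $\langle S,Z\rangle\ge0$ for all $S\in\mathcal G$. By (2), any $Z$ admissible for a pool $\mathcal K$ satisfies $-\langle Q,Z\rangle\le\varepsilon_{\mathcal K}$. The converse holds after scaling by a penalty parameter.

**Lemma 1.** *Let $\mathcal G$ be finite and $N$ large enough. At every node, the error of the pool $\mathcal K=\{0\}\cup N\mathcal G$ is the maximum of $-\langle Q,Z\rangle$ over admissible $Z$.*

*Proof.* By linear programming duality, this maximum equals $\max_{|Z|\le ww^\top}\langle S^*-Q,Z\rangle$ for some non-negative combination $S^*$ of $\mathcal G$. For large $N$ we have $S^*\in\operatorname{conv}\mathcal K$, so this value bounds (2) from above. There are finitely many vectors $w$, so one $N$ serves them all. $\square$

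## 3 A pool built from the rows of $Q$

Suppose that $Q$ has integer entries of modulus at most $q$, where $q\ge1$. Set

$$\Lambda=h+\log_2(2nq),\qquad\mathcal D=\{2^j:\ j\in\mathbb Z,\ |j|\le4\Lambda\}.$$

Let $\mathcal G_1$ consist of the *row quadrics* $vv^\top$, where $v=e_i+tQe_i$ with $1\le i\le n$ and $t\in\mathcal D$. For $2\le r\le n$, we obtain $\mathcal G_r$ by adding all $vv^\top$ such that $v$ is a sum of at most $r+1$ vectors $\pm te_j$ with $t\in\mathcal D$. Let $\mathcal K_r$ be the pool given by Lemma 1. Then

$$|\mathcal K_1|\le Cn\Lambda,\qquad|\mathcal K_r|\le(Cn\Lambda)^{r+1}.$$

We compare these pools with the two-sided semidefinite error

$$\Gamma(w)=\min\Big\{\sum_{i\in T}\lambda_iw_i^2:\ -\operatorname{Diag}(\lambda)\preceq Q_T\preceq\operatorname{Diag}(\lambda)\Big\}.$$

By (3), $\Gamma$ is at most the sum of the semidefinite errors of $f$ and $-f$. For a bipartite instance $\Gamma=\varepsilon_{SDP}$, because changing the sign of one side turns $Q$ into $-Q$.

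**Theorem 1.** *For every integer matrix $Q$, every $1\le r\le n$ and every node with $k$ free variables,*

$$\varepsilon_{\mathcal K_r}(w)\le40\max(1,k/r)^{1/4}\,\Gamma(w).$$

*In particular, the row quadrics lose at most $40k^{1/4}$ on a bipartite instance.*

The proof uses two lemmas. Write $|z|_w=\sum_j|z_j|w_j$.

**Lemma 2.** *Let $r\ge2$, let $Z$ be admissible for $\mathcal G_r$, and let $z$ be supported on $T$.*

*(a) We have $z^\top Zz\ge-2|z|_w^2/r$.*

*(b) If $i\in T$, $\alpha>0$ and $|z|_w\le2^{3\Lambda}\alpha w_i$, then*

$$(\alpha e_i+z)^\top Z(\alpha e_i+z)\ge-8(\alpha^2w_i^2+|z|_w^2)/r.$$

*Proof.* For (a), assume $z\ne0$ and set $\alpha=0$ and $U=|z|_w$. For (b), put $U_0=\max(|z|_w,\alpha w_i)$ and choose $U\in[U_0,2U_0)$ so that $r\alpha/U$ is a power of two. This power lies in $[2^{-3\Lambda},2^\Lambda]$, hence in $\mathcal D$.

Let the random vector $\zeta$ equal $U\operatorname{sign}(z_j)e_j/w_j$ with probability $|z_j|w_j/U$ for each $j\in T$, and $0$ otherwise. Then $\mathbb E\zeta=z$. For independent copies $\zeta_1,\dots,\zeta_r$, put $v=\alpha e_i+\frac1r\sum_j\zeta_j$. The vector $rv/U$ defines a member of $\mathcal G_r$, so

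$$0\le\mathbb E\,v^\top Zv=(\alpha e_i+z)^\top Z(\alpha e_i+z)+\tfrac1r\big(\mathbb E\,\zeta^\top Z\zeta-z^\top Zz\big).$$

The last term is at most $2U^2/r$, because $|Z|\le ww^\top$. $\square$

**Lemma 3.** *Suppose $Q_T\ne0$. Let $\lambda_i\ge\Gamma/n$, $i\in T$, be powers of two with $\gamma:=\sum_i\lambda_iw_i^2\le6\Gamma$. Put $D=\operatorname{Diag}(\sqrt{\lambda_i})$ and $B=D^{-1}Q_TD^{-1}$. If $\|B\|\le1$ and $\|B\|_F^2\le\phi\le n$, then every $Z$ admissible for $\mathcal G_r$ satisfies*

$$-\langle Q,Z\rangle\le10\,\gamma\,\psi^{1/4},\qquad\text{where }\psi=\max(1,\phi/r).$$

*Proof.* A non-zero entry of $Q_T$ gives $\Gamma\ge4^{-h}$, and $\|Q\|\le nq$ gives $\Gamma\le n^2q/4$. Hence $2^{-2\Lambda}\le\lambda_i\le2^{2\Lambda}$.

Put $X=DZ_TD$ and $\omega_i=\sqrt{\lambda_i}\,w_i$. Then $|X|\le\omega\omega^\top$, $\|\omega\|^2=\gamma$ and $\langle Q,Z\rangle=\langle B,X\rangle$. We proceed in two steps.

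*(i) A bound on a class of matrices.* Let $\mathcal N$ be the set of symmetric $M$ with $\|M\|\le1$ and $\|M\|_F^2\le\phi$. This set is closed under squaring. We show that

$$\nu:=\max_{M\in\mathcal N}\langle M,X\rangle\le17\gamma\sqrt\psi.$$

For $r=1$, this follows from $\|X\|_F\le\gamma$. For $r\ge2$, take $t=\psi^{-1/2}$ and a maximizer $M$. Apply Lemma 2(b) with $\alpha=\sqrt{\lambda_i}$ and $z=-tDMe_i$. Its hypothesis holds because

$$|z|_w\le t\|Me_i\|\sqrt\gamma\le\sqrt\gamma\le2^{3\Lambda}\omega_i.$$

Summing over $i\in T$ gives

$$\operatorname{tr}X-2t\nu+t^2\langle M^2,X\rangle\ge-8\gamma(1+t^2\phi)/r\ge-16\gamma.$$

Thus $2t\nu\le17\gamma+t^2\nu$. Since $t\le1$ and $\nu\ge0$, the claim follows.

*(ii) The row quadrics.* Let $\tau$ be a power of two in $(\psi^{-1/4}/2,\ \psi^{-1/4}]$. The vector $D(e_i+\tau Be_i)$ is the restriction to $T$ of $\sqrt{\lambda_i}\,(e_i+\tau\lambda_i^{-1}Qe_i)$, and $\tau/\lambda_i\in\mathcal D$. Summing the corresponding inequalities over $i\in T$ gives

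$$\operatorname{tr}X+2\tau\langle B,X\rangle+\tau^2\langle B^2,X\rangle\ge0.$$

Since $B^2\in\mathcal N$, we obtain $-\langle B,X\rangle\le\gamma/(2\tau)+\tau\nu/2\le10\gamma\psi^{1/4}$. $\square$

*Proof of Theorem 1.* If $Q_T=0$, the error is zero. Otherwise take an optimal $\lambda$ for $\Gamma$, add $\Gamma/(kw_i^2)$ to each $\lambda_i$, and round up to a power of two. Then $\gamma\le4\Gamma$ and $\|B\|\le1$. Apply Lemma 3 with $\phi=k$, and then Lemma 1. $\square$

For $r=1$, the proof combines row quadrics with weights $\lambda_i/(2\tau)$, whose sum is below $2^{5\Lambda}$. So the bound already holds with $N=2^{5\Lambda}$, and this pool can be written down without solving any optimization problem.

### 3.1 A running example

Let $A$ be a Hadamard matrix of order 4. At the root, $S_0=Q+2\,\mathrm{Id}$ attains the semidefinite error, which is 4.

Now bisect each left variable twice, so that the half-widths are $1/8$ on the left and $1/2$ on the right. A single quadric $S$ has error $w^\top|Q-S|w$. This equals $17/8$ for $S_0$, which is worse than the McCormick error of 2. The four row quadrics of the right side with $t=2$ combine into

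$$\tfrac12\sum_{j\text{ right}}(e_j+2Qe_j)(e_j+2Qe_j)^\top=Q+\operatorname{Diag}\big(8\,\mathrm{Id},\tfrac12\mathrm{Id}\big),$$

whose error is 1. This is the semidefinite error, as shown by $Z=\operatorname{Diag}(w)(\mathrm{Id}-Q/2)\operatorname{Diag}(w)$ in (3).

## 4 Nodes that defeat any given pool

### 4.1 Random nodes

Let each side have $m$ variables, so $n=2m$. Fix integers $1\le r\le k\le m$ and put

$$\delta=k/m,\qquad s=\lceil r/\delta\rceil,\qquad\Theta=\sqrt{kr}+\delta k.$$

Then $s\le m$, $r\le\delta s\le2r$ and $r\le\Theta$.

In a *random node*, each variable is free with half-width $1/2$ independently with probability $\delta$, and is fixed otherwise. Let $I$ and $J$ be the left and right parts of $T$, and put $\chi_l=\mathbf 1_{l\in T}-\delta$.

We call an event *likely* if its probability is at least $1-Ce^{-r/C}$. A bounded number of likely events is jointly likely. By Chernoff's bound, $k/2\le|I|,|J|\le2k$ is likely. By Bernstein's inequality [16], for each fixed $z$ it is likely that

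$$\Big|\sum_l\chi_lz_l\Big|\le C\big(\sqrt{r\delta}\,\|z\|+r\|z\|_\infty\big).\tag{4}$$

Integrating the Bernstein tail shows that the right-hand side also bounds the $L^{6r}$ norm of the sum.

For a vector $g$, let $\operatorname{top}(g)$ index its $s$ entries of largest modulus, with ties broken by index. Let $g^\circ$ be $g$ with these entries set to zero, and define

$$[g]=\sqrt\delta\,\|g_{\operatorname{top}(g)}\|,\qquad\sigma(g)^2=\delta\|g^\circ\|^2+r\|g^\circ\|_\infty^2.$$

These definitions give

$$r\|g^\circ\|_\infty^2\le[g]^2,\qquad\delta\|g_R\|^2\le3[g]^2\quad\text{if }|R|\le3s.\tag{5}$$

The next lemma is stated for $I$. It holds with the same proof for $J$, and for $T$ with vectors in $\mathbb R^{2m}$.

**Lemma 4.** *Fix vectors $x,g$ and a set $R$ with $|R|\le3s$. The following conclusions are likely.*

*(a) $|I\cap R|\le12r$ and $\sigma(x)\le C\|x_I\|$.*

*(b) If $R\supseteq\operatorname{top}(x)\cup\operatorname{top}(g)$, then $|g^\top x_{I\setminus R}-\delta g^\top x^\circ|\le C\|x_I\|[g]$.*

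*(c) If $R\supseteq\operatorname{top}(g)$ and $\|g_F\|^2\le\eta(2k+|F|)$ for all sets $F$, then*

$$[g]^2\le2\eta\Theta,\qquad\sum_l\chi_lg_l^2\ge\|g_{I\cap R}\|^2-C\eta\Theta.$$

*Proof.* (a) Chernoff's bound gives $|I\cap R|\le12r$ and $|I\cap\operatorname{top}(x)|\ge r/2$. The latter implies $r\|x^\circ\|_\infty^2\le2\|x_I\|^2$. Applying (4) with $z_l=(x_l^\circ)^2$, followed by the arithmetic-geometric mean inequality, gives $\|x_I\|^2\ge\frac\delta2\|x^\circ\|^2-Cr\|x^\circ\|_\infty^2$.

(b) The difference equals $\sum_{l\notin R}\chi_lx_lg_l-\delta g_R^\top x^\circ$. By (4) and (5), each of the two terms has modulus at most $C\sigma(x)[g]$. Now use (a).

(c) First, $[g]^2\le\delta\eta(2k+s)\le2\eta\Theta$. By (5), the indices in $R$ contribute at least $\|g_{I\cap R}\|^2-3[g]^2$ to the sum. The $j$-th largest value of $g_l^2$ is at most $\eta(2k/j+1)$, so

$$r\delta\sum_{l\notin R}g_l^4\le r\delta\eta^2(8k^2/s+4m)\le8\eta^2\Theta^2.$$

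By (4) and (5), the other indices contribute at least $-C\eta\Theta$. $\square$

We now define the false solution. Given a symmetric matrix $B$, let $W(B)$ be the symmetric matrix, supported on $T\times T$, such that

$$v^\top W(B)v=v_T^\top Bv_T+\sum_l\chi_l\,(Bv_T)_l^2.\tag{6}$$

The first term plants the correlations $B$ on the node. Used alone, it would be detected by the row quadrics, and the second term corrects this. Its weights $\chi_l$ are centred, which keeps the entries of $W(B)$ bounded.

**Lemma 5.** *Suppose that $|B_{ij}|\le(kr)^{-1/4}$ for all $i,j$, and that for each fixed $v$ it is likely that*

$$v^\top W(B)v\ge-C_0\|v_T\|^2,\tag{7}$$

*with $C_0$ absolute. Let $\mathcal K$ be a pool of size $p$, and let $r\ge C\log(pn)$. With probability at least $0.9$, we have $k/2\le|I|,|J|\le2k$, and*

$$Z=\big(W(B)+(C_0+1)\mathrm{Id}_T\big)/C$$

*is admissible for $\mathcal K$.*

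*Proof.* Write $W=W(B)$. We always have $\|W\|\le2n^2$. By (4), each entry of $W$ is likely to have modulus at most $C$.

Fix $S\in\mathcal K$, and let $v$ be a centred Gaussian vector with covariance $S$, independent of $T$. Let $\pi(T)$ be the probability, over $v$, that (7) fails. Since $\mathbb E_v\|v_T\|^4\le3(\operatorname{tr}S_T)^2$, the Cauchy–Schwarz inequality gives

$$\langle S,W\rangle=\mathbb E_v\,v^\top Wv\ge-\big(C_0+2n^2\sqrt{3\pi(T)}\big)\operatorname{tr}S_T.$$

Thus $\langle S,Z\rangle\ge0$ whenever $\pi(T)\le1/(12n^4)$. By Fubini's theorem $\mathbb E\,\pi(T)\le Ce^{-r/C}$, so this condition fails with probability at most $Cn^4e^{-r/C}$. A union bound over the pool, the entries and the sizes of $I$ and $J$ completes the proof. $\square$

### 4.2 The lower bound for flat sign matrices

For $L\ge1$, call a sign matrix $A$ *$L$-flat* if $\|A_{RR'}\|^2\le L(|R|+|R'|)$ for all row sets $R$ and column sets $R'$.

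A uniformly random $a\times b$ sign matrix has norm at most $C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$ [16, Theorem 4.4.5]. Take $t^2=3(a+b)\log(2n)$ and a union bound over submatrices. It follows that a random sign matrix with at most $n$ rows and columns is $(C\log n)$-flat with probability at least $1-1/n$.

**Theorem 2.** *Let $Q$ be given by (1), with $A\in\{\pm1\}^{m\times m}$ $L$-flat. Let $\mathcal K$ be any pool of size $p$, and let $C\log(pn)\le r\le k\le m$. With probability at least $0.9$, the random node has between $k$ and $4k$ free variables and*

$$\rho_{\mathcal K}\ge\frac1{CL}\min\Big\{\Big(\frac kr\Big)^{1/4},\ \Big(\frac mk\Big)^{1/2}\Big\}.$$

*Proof.* Put $\theta=\sqrt{L\Theta}$ and $B=-Q/\theta$. The entries of $B$ satisfy the bound in Lemma 5. We verify (7) in steps (i) and (ii), and compare the errors in step (iii).

Fix $v=(x,y)$, and put $a=Ay_J$ and $b=A^\top x_I$. Then

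$$v^\top W(B)v=-\frac2\theta x_I^\top Ay_J+\frac1{\theta^2}\sum_{i\text{ left}}\chi_ia_i^2+\frac1{\theta^2}\sum_{j\text{ right}}\chi_jb_j^2.\tag{8}$$

Define

$$\bar b=\delta A^\top x^\circ,\qquad R_0=\operatorname{top}(y)\cup\operatorname{top}(\bar b),\qquad g=Ay_{J\setminus R_0},$$

$$R=\operatorname{top}(x)\cup\operatorname{top}(a)\cup\operatorname{top}(g),\qquad R'=R_0\cup\operatorname{top}(b).$$

The objects $\bar b$ and $R_0$ are deterministic. The objects $a,g,R$ depend only on $J$, while $b,R'$ depend only on $I$. We may therefore apply Lemma 4 on one side after conditioning on the other, assuming that the latter has at most $2k$ free variables. All estimates in (i) and (ii) are likely.

*(i) The quadratic terms.* By flatness, $a$ and $g$ satisfy the hypothesis of Lemma 4(c) with $\eta=L\|y_J\|^2$, and $b$ satisfies it with $\eta=L\|x_I\|^2$. Hence $[g]\le\sqrt2\,\theta\|y_J\|$ and

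$$\sum_i\chi_ia_i^2\ge\|a_{I\cap R}\|^2-C\theta^2\|y_J\|^2,\qquad\sum_j\chi_jb_j^2\ge\|b_{J\cap R'}\|^2-C\theta^2\|x_I\|^2.\tag{9}$$

*(ii) The bilinear term.* We have the identity

$$x_I^\top Ay_J=b^\top y_{J\cap R_0}+a^\top x_{I\cap R}-x_{I\cap R}^\top Ay_{J\cap R_0}+g^\top x_{I\setminus R}.$$

By Lemma 4(a) and flatness, the third term has modulus at most $\sqrt{24Lr}\,\|x_I\|\|y_J\|\le5\theta\|x_I\|\|y_J\|$.

By Lemma 4(b), the fourth term is within $C\theta\|x_I\|\|y_J\|$ of $\delta g^\top x^\circ=\bar b^\top y_{J\setminus R_0}$. Applying Lemma 4(a) and (b) on the right side gives

$$|\bar b^\top y_{J\setminus R_0}|\le\delta|\bar b^\top y^\circ|+C\|y_J\|[\bar b]\le C\sqrt\delta\,\|\bar b\|\,\|y_J\|.$$

Moreover,

$$\sqrt\delta\,\|\bar b\|\le\delta\|A\|\sigma(x)\le\sqrt{2L\delta k}\,\sigma(x)\le C\theta\|x_I\|.$$

Altogether,

$$|x_I^\top Ay_J|\le\|y_J\|\|b_{J\cap R'}\|+\|x_I\|\|a_{I\cap R}\|+C\theta\|x_I\|\|y_J\|.$$

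Insert this bound and (9) into (8). Completing the squares in $\|a_{I\cap R}\|/\theta$ and $\|b_{J\cap R'}\|/\theta$ gives (7).

*(iii) The two errors.* Take $Z$ from Lemma 5. By (8), the left-right block of $W(B)$ is $-A_{IJ}/\theta$. Therefore

$$\varepsilon_{\mathcal K}\ge-\langle Q,Z\rangle\ge\frac{k^2}{C\theta}.\tag{10}$$

On the other hand, (3) gives $\varepsilon_{SDP}\le\|A_{IJ}\|\,|T|/4\le k\sqrt{4Lk}$. The ratio is at least $\sqrt{k/\Theta}/(CL)$, and $k/\Theta\ge\frac12\min\{\sqrt{k/r},\,m/k\}$. $\square$

When $m\ge k^{3/2}$, the minimum in Theorem 2 is its first term. In this range, the trade-off of Theorem 1 is therefore optimal up to logarithmic factors, among pools of any rank and any construction.

Bisection never fixes a variable exactly, but this does not affect our lower bounds. Giving the fixed variables half-width $2^{-h}$ cannot decrease $\varepsilon_{\mathcal K}$, and it increases $\varepsilon_{SDP}$ by at most $n^2q2^{-h}$.

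## 5 The loss at the worst node

Let $\rho^*(p)$ be the infimum, over pools of size at most $p$, of the largest loss at a node.

### 5.1 Random bipartite instances

**Theorem 3.** *Let $Q$ be given by (1), with $A\in\{\pm1\}^{m\times m}$ uniformly random. With probability at least $1-1/n$, for all $h$ and all $p\ge Cn\Lambda$,*

$$\frac1{C\log n}\Big(\frac n{\log p}\Big)^{1/6}\le\rho^*(p)\le C\max\Big\{1,\ \frac{n\log^2(n\Lambda)}{\log p}\Big\}^{1/6}.$$

*Proof.* Assume that $A$ is $L$-flat with $L=C\log n$.

*(i) Lower bound.* Take $r=\lceil C\log(pn)\rceil$. If $r>m$, the bound follows from $\rho^*\ge1$. Otherwise apply Theorem 2 with $k=\lceil m^{2/3}r^{1/3}\rceil$.

*(ii) Upper bound.* Add to $\mathcal G_r$ the matrices

$$S_t=Q+\|A\|\operatorname{Diag}(t\,\mathrm{Id},\ t^{-1}\mathrm{Id})\succeq0,\qquad t\in\mathcal D,$$

and form a pool by Lemma 1. Consider a node with half-widths $w=(a,b)$. We may assume $a,b\ne0$, since otherwise both errors vanish. Put

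$$\kappa=\max\big\{\|a\|_1^2/\|a\|^2,\ \|b\|_1^2/\|b\|^2\big\}\le m.$$

In (3), use the Gram matrix of the vectors $b_je_j$ on the right and $-a_i\|b\|^{-1}\sum_jA_{ij}b_je_j$ on the left. This gives $\Gamma=\varepsilon_{SDP}\ge2\|a\|_1\|b\|$. Exchanging the sides as well, we get $\Gamma\ge2\sqrt\kappa\,\|a\|\|b\|$.

Let $Z$ be admissible. Choosing $t\in\mathcal D$ within a factor 2 of $\|b\|/\|a\|$ gives

$$-\langle Q,Z\rangle\le\|A\|\big(t\|a\|^2+t^{-1}\|b\|^2\big)\le3\|A\|\|a\|\|b\|\le C\sqrt{Lm/\kappa}\ \Gamma.\tag{11}$$

For a second bound, take an optimal $\lambda$ for $\Gamma$. Add $\Gamma/(a_i\|a\|_1)$ on the left and $\Gamma/(b_j\|b\|_1)$ on the right, and round up to powers of two. In the notation of Lemma 3, we have $\gamma\le6\Gamma$, $\|B\|\le1$ and

$$\|B\|_F^2=2\sum_{i\in I,\,j\in J}\frac1{\lambda_i\lambda_j}\le\frac{2\|a\|_1^2\|b\|_1^2}{\Gamma^2}\le\kappa.$$

Hence

$$-\langle Q,Z\rangle\le60\max(1,\kappa/r)^{1/4}\,\Gamma.\tag{12}$$

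If $\kappa\le r$, the loss is at most 60. Otherwise, the geometric mean of (11) and (12) with weights $1/3$ and $2/3$ bounds it by $C(Lm/r)^{1/6}$. Finally, a budget of $p$ quadrics allows $r\ge\min\{n,\ \log p/(C\log(n\Lambda))\}$. $\square$

For polynomial-size pools, this locates the difficulty. The spectral quadrics $S_t$ work well when most variables are free, and the row quadrics work well when few are. The two bounds meet at about $n^{2/3}$ free variables.

### 5.2 Bipartite instances of low rank

Random signs are not the worst case.

**Theorem 4.** *For every large even $n$, there is a bipartite instance with integer entries of modulus at most $n$ such that, for all $p$,*

$$\rho^*(p)\ge\frac{n^{1/5}}{C\log^3(pn)}.$$

*Proof.* We build the instance, verify (7), and compare the errors.

*(i) The instance.* Let $k=\lceil m^{4/5}\rceil$, so that $\delta\le1/2$ and $\delta^2\sqrt k\ge1$. Take a random $H\in\{\pm1\}^{2m\times k}$. Put $G=HH^\top/k-\mathrm{Id}$, and let $A$ be the left-right block of $kG$.

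Let $L=C\log n$. With probability $1-o(1)$, the matrix $H$ is $L$-flat and, by Hoeffding's inequality, $|G_{ij}|\le\sqrt{L/k}$ for all $i,j$. For fixed $I$ and $J$, the variables $G_{ij}^2$ with $i\in I$ and $j\in J$ are pairwise independent, with mean $1/k$ and variance at most $2/k^2$. By Chebyshev's inequality and averaging, we can fix $H$ with the above properties so that

$$\|G_{IJ}\|_F^2\ge k/8\tag{13}$$

holds with probability at least $0.9$ over the node.

Take $r=\lceil C\log(pn)\rceil\ge L$. We may assume $r\le\sqrt k$, since otherwise the theorem follows from $\rho^*\ge1$. Then $\Theta\le2\delta k$. Put $\mu_0=1/(\delta r^2)$ and $B=\mu G$, where $\mu\in\{\mu_0,\mu_0/2\}$. The largest modulus $\beta$ of an entry of $B$ satisfies

$$\beta\le\delta r^{-3/2},\qquad\beta^2\le r^{-3}k^{-1/2}.\tag{14}$$

*(ii) Verification of (7).* Fix $v$, and put

$$z=v_T-\delta v^\circ,\qquad g=\delta Bv^\circ,\qquad P=\mu\delta^2\|H^\top v^\circ\|^2/k,\qquad\Delta^2=P/r+\sigma(v)^2.$$

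Expanding (6) gives

$$v^\top W(B)v=\big(P-\mu\delta^2\|v^\circ\|^2\big)+\Big(2g^\top z+\sum_l\chi_lg_l^2\Big)+E,\tag{15}$$

where

$$E=z^\top Bz+2\sum_l\chi_lg_l(Bz)_l+\sum_l\chi_l(Bz)_l^2.$$

The first bracket in (15) is at least $P-\sigma(v)^2$.

For the second bracket, flatness gives, for every set $F$,

$$\|g_F\|^2\le\frac{2\mu L}k(k+|F|)P+2\|v^\circ\|^2\le\frac{2\Delta^2}{\delta k}(2k+|F|).$$

In particular, $\|g\|\le3\Delta/\delta$. Apply Lemma 4(b) and (c) with $R=\operatorname{top}(v)\cup\operatorname{top}(g)$. It is likely that the second bracket is at least

$$-2\|v_T\|\|g_{T\cap R}\|+\|g_{T\cap R}\|^2-C\|v_T\|\Delta-C\Delta^2\ge-C(\|v_T\|^2+\Delta^2).$$

To bound $E$, write $V=\operatorname{top}(v)$ and condition on $T\cap V$, which is likely to have at most $12r$ elements. Then $E$ is a polynomial in the independent variables $\chi_l$, $l\notin V$. Consider the affine forms

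$$X_1=\|v_{T\cap V}\|_1+\sum_{l\notin V}|v_l|\chi_l,\qquad X_2=\sum_{l\in V}|\chi_l|+\sum_{l\notin V}\chi_l,\qquad X_3=\sum_{l\in V}|\chi_lg_l|+\sum_{l\notin V}|g_l|\chi_l.$$

By the moment form of (4), their $L^{6r}$ norms are at most $C\sqrt r\,(\|v_{T\cap V}\|+\sigma(v))$, $C\sqrt{rk}$ and $Cr\|g\|$, respectively.

Each coefficient of $E$ is bounded in modulus by the corresponding coefficient of

$$E'=\beta X_1^2+2\beta X_1X_3+\beta^2X_1^2X_2.$$

All moments of $\chi_l$ are non-negative, because $\delta\le1/2$. Expanding the powers therefore gives $\mathbb E\,E^{2r}\le\mathbb E\,(E')^{2r}$. Hölder's inequality and (14) bound the $L^{2r}$ norm of $E'$ by $C(\|v_{T\cap V}\|^2+\Delta^2)$. By Markov's inequality, it is likely that $|E|\le C(\|v_T\|^2+\Delta^2)$.

Thus (15) is likely to be at least $P-CP/r-C\sigma(v)^2-C\|v_T\|^2$. Since $P\ge0$ and $r$ is large, Lemma 4(a) gives (7).

*(iii) The two errors.* Let $\Sigma$ be the diagonal matrix that changes the sign of the right side. Apply Lemma 5 to the pool $\mathcal K\cup\Sigma\mathcal K\Sigma$ for both values of $\mu$. Some node satisfies both conclusions as well as (13).

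At this node, $Z$ and $\Sigma Z\Sigma$ are admissible for $\mathcal K$, and their inner products with $Q$ are opposite. Hence $\varepsilon_{\mathcal K}\ge|\langle Q,W(\mu G)\rangle|/C$ for both values of $\mu$. By (6) and (13),

$$4W(\mu_0G/2)-W(\mu_0G)=\mu_0G_T,\qquad\langle Q,G_T\rangle=2k\|G_{IJ}\|_F^2\ge k^2/4.$$

Therefore $\varepsilon_{\mathcal K}\ge\mu_0k^2/C$. Flatness of $H$ gives $\varepsilon_{SDP}\le k\|A_{IJ}\|\le3Lk^2$. The loss is at least $\mu_0/(CL)\ge1/(C\delta r^3)$. $\square$

### 5.3 General instances with zero diagonal

Outside the bipartite case, $\varepsilon_{SDP}$ can be much smaller than $\Gamma$. The next theorem shows that it cannot replace $\Gamma$ in Theorem 1, and it gives the correct trade-off.

**Theorem 5.** *(a) If $Q$ is an integer matrix with zero diagonal, then $\mathcal K_r$ loses at most $1+2k/r$ at every node with $k$ free variables.*

*(b) For all $n$ and $p$, there is such a matrix, with entries bounded by a polynomial in $n$, for which*

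$$\rho^*(p)\ge\frac n{C\log(pn)\log^6n}.$$

*Proof.* (a) Take an optimal $\lambda$ in (3) and write $Q_T+\operatorname{Diag}(\lambda)=\sum_jz_jz_j^\top$. The Cauchy–Schwarz inequality and the zero diagonal give

$$\sum_j|z_j|_w^2\le k\sum_i\lambda_iw_i^2=k\,\varepsilon_{SDP}.$$

Lemma 2(a) also holds for $r=1$, because $|Z|\le ww^\top$. So every admissible $Z$ satisfies

$$-\langle Q,Z\rangle=\sum_i\lambda_iZ_{ii}-\sum_jz_j^\top Zz_j\le(1+2k/r)\,\varepsilon_{SDP}.$$

(b) Take $L=C\log n$, $r=\lceil C\log(pn)\rceil$ and $M=\lceil C'L\rceil$, where $C'$ is a large constant. Put

$$k=rM^4,\qquad m=rM^6,\qquad d=\lfloor n/(2m)\rfloor,\qquad\lambda=\lceil\sqrt{4Lk}\,\rceil.$$

We may assume $d\ge2$, since otherwise $\rho^*\ge1$ suffices. Let $Q_0$ have the form (1) for an $L$-flat $m\times m$ sign matrix. Let $\Pi$ be the $2md\times2m$ matrix that repeats each coordinate $d$ times. Define

$$Q=\Pi(Q_0+\lambda\,\mathrm{Id})\Pi^\top-\lambda\,\mathrm{Id},$$

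padded with zeros to order $n$. Its diagonal is zero. The padding variables will be fixed, so we ignore them.

Given $\mathcal K$, apply the proof of Theorem 2 to $Q_0$ and the pool $\Pi^\top\mathcal K\Pi$. Here $\theta=M\sqrt{2Lr}$, so $k/(\theta\lambda)\ge M/(5L)$. For $C'$ large, (10) provides a node $w$ and an admissible $Z$ with

$$-\langle Q_0,Z\rangle\ge2\lambda k,\qquad|\operatorname{tr}Z|\le k,\qquad(Q_0)_T+\lambda\,\mathrm{Id}_T\succeq0.$$

At the node with half-widths $\Pi w$, formula (3) gives $\varepsilon_{SDP}\le\lambda dk$. The matrix $\Pi Z\Pi^\top$ is admissible for $\mathcal K$, and

$$-\langle Q,\Pi Z\Pi^\top\rangle=-d^2\langle Q_0+\lambda\,\mathrm{Id},Z\rangle+\lambda d\operatorname{tr}Z\ge\lambda k(d^2-d).$$

The loss is at least $d-1\ge n/(6m)$. $\square$

## 6 Conclusions

We have measured how well quadrics chosen in advance can replace quadrics generated at each node. On bipartite instances, a nearly linear number of squares $(x_i+t(Qx)_i)^2$ lowers the worst-case loss from order $\sqrt k$ to order $k^{1/4}$. They need no semidefinite computation, which makes them natural candidates for the initial set of the algorithm in [1].

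Further progress with a fixed pool is expensive. On random bipartite instances, the loss decreases only as the sixth root of $\log p$, up to logarithmic factors in the data. This gives a theoretical reason to generate quadrics locally, as is done in [1].

Our results concern relaxations on sub-boxes. They do not determine the size of the tree built by a particular branching rule, and we have not tested the row quadrics numerically. One exponent remains open: on the worst bipartite instance, the loss of the best polynomial-size pool lies between $n^{1/5-o(1)}$ and $O(n^{1/4})$.
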